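# When Sparse Reactive Policies Can Replace Search: A Dichotomy for Fixed-Horizon Planning on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep reactive policies promise a planner's decisions at the cost of one forward pass, and wiring them along the problem's dependency graph keeps them small. We determine when such networks suffice. We study factored MDPs with $n$ objects on a bounded-degree graph, bounded local state and action sets, bounded additive local rewards, a fixed horizon, and at most $k$ local actions per step. The networks have sparse layers and a small dense head for each action variable. On a family of graphs and budgets, constantly many units per object achieve error $\varepsilon k$, for all such problems and all $\varepsilon>0$, if and only if every set of $O(k)$ objects can be cut into bounded pieces by deleting an arbitrarily small multiple of $k$ objects. This condition always holds for $k=1$. When it holds, a near-optimal network for a given initial state can be found in randomized linear time. Cross-entropy training of one finite table also matches any planner to within $\varepsilon k$ in expectation, from a number of trajectories independent of $n$. When it fails, networks with bounded depth and bounded heads can lose almost all the reward, whatever their width. The constants grow very quickly with the horizon.

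## Introduction

A planner that searches at every step pays for each decision anew. Issakkimuthu, Fern, and Tadepalli (2018) proposed paying once, by training a deep reactive policy (DRP) to imitate the planner. For problems written in RDDL (Sanner 2010), they introduced sparse DRPs (S-DRPs), whose hidden layers are wired like the problem's dynamic Bayesian network (DBN). They asked whether a DRP can compete with its teacher and whether the DBN is a good guide to its architecture. They named generalization across problems as the next step. Their theory concerns only the existence of finite networks, however, and an exponentially large network is no substitute for search.

We settle the size question for fixed horizons and bounded-degree DBNs with bounded local variables, local actions, and additive local rewards. The answer depends on the graph at the scale of the number $k$ of actions allowed per step. Informally, a family is *budget-hyperfinite* if its subgraphs of size $O(k)$ can be cut cheaply into bounded pieces. For sparse networks with small dense heads, we prove the following.

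- On a budget-hyperfinite family, constantly many units per object give reward within $\varepsilon k$ of optimal from every state. The features are computed from the problem description. One finite decision table then serves all problems with the same budget, whatever their size (Theorem 1).
- On every other family, networks with bounded depth and bounded heads can be held to an arbitrarily small fraction of what a linear-time planner earns (Theorem 2).
- In the positive case, the table can be trained to match any planner from boundedly many trajectories, even if no small network represents that planner (Theorem 3). A near-optimal table for a given initial state can be found in linear time (Theorem 4).

The positive case includes single-action problems on all bounded-degree graphs and arbitrary budgets on bounded-degree planar graphs. On typical random regular graphs, it holds exactly when $k=o(n)$.

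The error scale matters. Total reward can be of order $n$, but any two policies differ by only $O(k)$. An error bound of $\varepsilon n$ would therefore be vacuous in the single-action setting of the original study. For $k=1$, our error is an absolute $\varepsilon$.

These results concern scaling with $n$. The construction yields constants that grow at least like a tower of exponentials in the horizon, so it is not a practical recipe at benchmark horizons. We also do not analyze gradient training of the features. The restriction on the horizon can be removed for contracting dynamics (Corollary 2).

## Related Work

Factored dynamics need not give factored value functions (Koller and Parr 1999). With long horizons, small near-optimal policies do not always exist, under standard complexity assumptions (Allender et al. 2002). With horizon $H$, sparse sampling (Kearns, Mansour, and Ng 2002) avoids enumerating states, but it still examines at least $n^H$ action sequences. Graph networks for RDDL generalize across sizes empirically (Garg, Bajpai, and Mausam 2020), and their expressive power has been studied in deterministic planning (Ståhlberg, Bonet, and Geffner 2022; Mao et al. 2023).

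Theorem 1 of Issakkimuthu, Fern, and Tadepalli (2018) asserts that S-DRPs with linear readouts represent greedy policies exactly. Its proof treats a variable's future law as a function of its DBN ancestors. This is justified when the policy being evaluated ignores the state, but not in general. We do not use that theorem.

For networked MDPs, Qu, Wierman, and Li (2020) exploit spatial decay. Zhang et al. (2023) prove near-optimality of local policies under entropy regularization and limits on interaction strength. Schmidt and Cui (2026) justify pooled graph networks in a mean-field limit, comparing reward per object within a compact class of policies under an equicontinuity assumption. Other results treat independent arms with a budget proportional to $n$ (Zhang and Frazier 2021) or one-shot decisions on a chain (Rusmevichientong and Van Roy 2003). Our upper bound allows strong interactions and small budgets, and it compares with all policies.

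The closest characterization is due to Hutchcroft, Rospuskova, and Tamuz (2026). They show that local, symmetric play of a coordination game can be nearly efficient exactly on hyperfinite graphs, in the sense of Elek (2007). Related obstructions appear in Backhausz and Virág (2017) and Csóka, Harangi, and Virág (2020). Our lower bound uses the same geometric obstruction, but it must handle heads that read the entire graph with arbitrary weights.

We borrow several tools. Lemma 1 uses dependency graphs and cumulants (Janson 1988; 2004), in the spirit of moment matching (Daskalakis and Papadimitriou 2015). Lemma 2 combines the distinction between rare and abundant local types (Hanf 1965) with local partitioning (Hassidim et al. 2009). Our finite model is an approximate reduction in the spirit of Dean, Givan, and Leach (1997). Its analysis uses performance differences (Kakade and Langford 2002), as in moment-matching accounts of imitation (Swamy et al. 2021).

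## Planning Problems with Action Budgets

A *layout* is a pair $(G,k)$, where $G$ is an undirected graph of degree at most $d$ on objects $1,\dots,n$, and $k\in\{1,\dots,n\}$ is a budget. The ball $B(v,r)$ contains at most $b(r)=(d+1)^r$ objects. A function is *$r$-local at $v$* if it depends only on the variables in this ball.

A *problem* gives each object a state variable $s_v$ and an action variable $a_v$, each with at most $q$ values. Action value $0$ is NOOP. The *cost* of an action $a$ is its number of nonzero coordinates, and $a$ is *feasible* if its cost is at most $k$.

Given $(s,a)$, the next values $s'_v$ are independent, and the law of $s'_v$ is 1-local at $v$. The reward is $\sum_v R_v(s,a)$, where $R_v$ is 1-local at $v$ and $|R_v|\le1$. These functions are defined for all $a$ and may depend on the step $t=1,\dots,H$.

Policies may be randomized and history-dependent. We write $V^\pi(s)$ for the expected total reward from $s$ and $V^*(s)$ for its optimum. Running times count operations on real numbers at unit cost.

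**Gains.** Let $Q^0_t(s,a)$ be the expected reward from step $t$ onward when $a$ is followed by NOOPs. Define the *gain*
$$g_t(s,a)=\frac{Q^0_t(s,a)-Q^0_t(s,0)}{k}.$$
Telescoping gives
$$V^\pi(s)=Q^0_1(s,0)+k\,\mathbb E\sum_{t=1}^H g_t(s_t,a_t). \tag{1}$$
The function $Q^0_t$ is a sum of $H$-local terms in $[-H,H]$, one per object. Feasible actions therefore satisfy $|g_t|\le 2Hb(H)$, and the total gain has magnitude at most $V_{\max}=2H^2b(H)$.

**Definition 1.** A family $\mathcal F$ of layouts is *budget-hyperfinite* if for all $\Gamma\ge1$ and $\alpha>0$ there is a $K$ with the following property. For every $(G,k)\in\mathcal F$ and every set $U$ of at most $\Gamma k$ objects, one can delete at most $\alpha k$ objects from $G[U]$ so that each remaining component has at most $K$ objects.

A problem *over* $\mathcal F$ is any problem whose layout belongs to $\mathcal F$.

## Architectures for Sparse Reactive Policies

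**Sparse Layers.** The input layer holds a one-hot encoding of $s_v$ at each object $v$. Each of the next $L$ layers has $C$ ReLU units per object, which read the preceding layer at $B(v,1)$. Thus we follow DBN edges in both directions. Weights need not be shared.

With $\rho$ layers, an object can copy the encodings of its radius-$\rho$ ball. One more layer computes the indicator of each configuration of that ball. Hence, with $L=\rho+1$ and $C$ depending only on $d,q,\rho$, every sum of $\rho$-local functions of $s$ is a linear function of the last layer.

**Linear Readouts.** The original S-DRP applies one softmax to linear functions of the last layer. This can lose a constant even when $k=1$.

Take three objects with no edges and let $H=3$. (Halve the following rewards to meet our normalization.) Objects 1 and 2 hold fixed bits $x_1,x_2$. Acting on object 1 at step 2 pays $x_1$, and acting on object 2 at step 3 pays $x_2$. Acting on either at step 1 incurs a penalty of 1. Object 3 holds a prize, initially 1, which is paid if it is acted on at both steps 2 and 3. Acting on it at step 1 is a gamble: for a penalty of $1/4$, the prize becomes 0 or 2 with equal probability.

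Put $x=x_1+x_2$. Starting with NOOP is worth $\max(1,x)$, while gambling is worth $x/2+3/4$. So gambling wins by $1/4$ when $x=1$ and loses by $1/4$ otherwise. The network's log-odds between these actions is affine in $(x_1,x_2)$. In one of the four initial states it therefore chooses the best action with probability at most $1/2$, and loses at least $1/8$.

**Pooled DRPs (P-DRPs).** A *test* compares a linear function of the entire last sparse layer with a threshold. A $P(L,C,J)$ network gives each object a *head* that computes $a_v$ as an arbitrary function of $J$ tests. Heads may depend on $t$ and on a shared random seed, drawn afresh at each step independently of the state.

This class includes a dense ReLU head with $j$ units followed by a softmax over the values of $a_v$. To see this, write sampling as an argmax with Gumbel noise. For each activation pattern, all preactivations and logit differences are affine, so at most $2^j(j+q^2)$ tests determine the action.

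## Representation Capacity of P-DRPs

**Theorem 1.** *Let $\mathcal F$ be a budget-hyperfinite family of degree at most $d$, and fix $H$, $q$, and $\varepsilon>0$. There are constants $L,C,J$ such that every problem over $\mathcal F$ has a $P(L,C,J)$ network $\pi$ with*
$$V^\pi(s)\ge V^*(s)-\varepsilon k\qquad\text{for every initial state }s.$$
*The network always acts feasibly and runs in $O(n)$ time per step. It is built from features computed from the problem description and a decision table of bounded size. One table serves all problems with the same budget.*

The network will observe a few sums of local features, choose how it wants to change them, and find an action that makes this change. Lemma 1 shows that a few sums predict the future. Lemma 2 shows how to find the action.

**Statistics.** A *statistic* of radius $\rho$ and dimension $m$ has the form
$$y(s,a)=\frac1k\sum_v f_v(s,a),$$
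where $f_v$ is $\rho$-local at $v$ and takes values in $[0,1]^m$. We write $\bar y=e^{-y}$, taken coordinatewise. The *effect* of an action is $\Delta y(s,a)=y(s,a)-y(s,0)$. Vector norms $|\cdot|$ are maximum norms. Changing $j$ action coordinates changes $y$ by at most $jb(\rho)/k$, so feasible effects have norm at most $b(\rho)$.

In this proof, *bounded* means bounded in terms of $\mathcal F,d,q,H$ and previously chosen constants, independently of $n$, $k$, and the problem. Tolerances are positive constants in the same sense. Each statistic is defined for all problems at once, with a common radius and dimension. Two states $s,\tilde s$ being compared may belong to different problems with the same budget.

**Lemma 1 (Prediction).** *Fix a step $t$, a statistic $z(s)$ of dimension $m$, and $\delta>0$. There are a statistic $y(s,a)$ and $\eta>0$ such that $|\bar y(s,a)-\bar y(\tilde s,\tilde a)|\le\eta$ implies*
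$$\big|\mathbb E[\Phi(\bar z(s'))\mid s,a]-\mathbb E[\Phi(\bar z(\tilde s'))\mid\tilde s,\tilde a]\big|\le\delta$$
*for every 1-Lipschitz $\Phi:[0,1]^m\to\mathbb R$.*

*Proof.* The 1-Lipschitz functions vanishing at 0 form a compact set, so finitely many polynomials approximate all of them to within $\delta/4$. It suffices to treat one nonconstant monomial to an arbitrary accuracy $\delta'$, and then concatenate the resulting statistics.

Let $\rho$ be the radius of $z$. A monomial of degree $c$ in $\bar z(s')$ equals $e^{-Z}$, where $Z=\sum_vX_v$ and $X_v\in[0,c/k]$ is a $\rho$-local function of $s'$. Condition on $(s,a)$ and put $\mu=\mathbb EZ$.

Color the objects with $\chi=b(2\rho)$ colors so that objects of the same color are more than $2\rho$ apart. Within a color class the $X_v$ are independent. Hölder's inequality across classes, followed by convexity of the exponential on $[0,c]$, gives
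$$\mathbb Ee^{\lambda Z}\le\exp\left(\mu\,\frac{e^{\lambda\chi c}-1}{\chi c}\right)\qquad(\lambda\in\mathbb R). \tag{2}$$
Using $\lambda=-1$, choose $M$ so that $\mathbb Ee^{-Z}\le\delta'$ whenever $\mu\ge M$.

Suppose next that $\mu\le M+1$. The Taylor remainder of $e^{-Z}$ after $p$ terms is at most $Z^p/p!\le2^{-p}e^{2Z}$. By (2), for some bounded $p$, the expectation $\mathbb Ee^{-Z}$ is within $\delta'/4$ of a fixed polynomial in the cumulants $\kappa_1,\dots,\kappa_p$ of $Z$.

By multilinearity, $\kappa_i=\sum_v\kappa_{i,v}$, where
$$\kappa_{i,v}=\sum_{v_2,\dots,v_i}\kappa(X_v,X_{v_2},\dots,X_{v_i}).$$
A joint cumulant vanishes if its arguments split into two independent groups. Only objects within distance $2\rho(i-1)$ of $v$ contribute, so $\kappa_{i,v}$ is a local function of $(s,a)$ of bounded radius.

Each joint cumulant is a signed sum of boundedly many products of moments, and each product has a factor containing $X_v$. Hence $|\kappa_{i,v}|\le c'\mathbb EX_v$ for a constant $c'$. It follows that $\kappa_i+c'\mu$ is a sum of local terms in $[0,2cc'/k]$. After division by a constant, $\mu$ and these $p$ quantities form a statistic $y$.

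For small enough $\eta$, closeness of the two values of $\bar y$ leaves two cases. If both means are at least $M$, both expectations of $e^{-Z}$ lie in $[0,\delta']$. Otherwise both means are at most $M+1$. All coordinates of $y$ are then bounded, so closeness of $\bar y$ forces closeness of the cumulants. For small $\eta$, the two polynomial values differ by at most $\delta'/2$. □

**Lemma 2 (Selection).** *Let $\mathcal F$ be budget-hyperfinite. For every statistic $y(s,a)$ and $\delta>0$, there are a statistic $u(s)$, a constant $\eta>0$, and a decoder $A(s,\tau)$ that always returns a feasible action, with these properties.*

1. *If $|\bar u(s)-\bar u(\tilde s)|\le\eta$ and some feasible $\tilde a$ satisfies $|\Delta y(\tilde s,\tilde a)-\tau|\le\delta$, then $|\Delta y(s,A(s,\tau))-\tau|\le2\delta$.*
2. *Each coordinate of $A(s,\tau)$ is determined by $\tau$ and boundedly many tests on sums of local functions of $s$ of bounded radius. All these tests can be evaluated in $O(n)$ total time.*

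*Proof.* Let $\rho\ge1$ be a radius for $y$. Call objects *close* if their distance is at most $2\rho$, and call the components of a set under this relation its *clusters*. Effects add over the clusters of an action's support, because each $f_v$ sees at most one cluster.

Definition 1 also holds with clusters in place of components. Apply it to the $\rho$-neighborhood of $U$, with parameters $\Gamma b(\rho)$ and $\alpha/b(\rho)$. Then delete from $U$ everything within distance $\rho$ of a deleted object. Any two close survivors are joined by a path in the surviving part of the neighborhood, so each cluster is bounded.

The positive constants $\alpha,\alpha',\alpha'',\eta$ below will be chosen in that order.

*Step 1: Moves.* Take $K$ from the cluster version of Definition 1 with parameters $1$ and $\alpha$. A *move* is a nonzero action whose support is one cluster of at most $K$ objects. The *type* of a move $c$ at $s$ consists of its cost and the vector $k\Delta y(s,c)$ rounded to multiples of $\alpha$. There is a bounded number $T$ of possible types.

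A move's *nominal effect* is its rounded vector divided by $k$. It is within $\alpha/k$ of the true effect and has norm at most $\beta/k$, where $\beta=Kb(\rho)+\alpha$.

Two distinct moves are *adjacent* if their supports contain close or equal objects. This graph on moves has degrees below a constant $D$. A *packing* is a set of pairwise nonadjacent moves, and it defines an action. Costs and nominal effects of packings are defined by addition. A packing of cost at most $k$ has nominal effect within $\alpha$ of its true effect.

Deleting at most $\alpha k$ coordinates turns any feasible action into a packing. The nominal effect of this packing is within $\alpha(b(\rho)+1)$ of the original effect.

*Step 2: Candidates.* Fix a coloring of the moves with a bounded number $\chi$ of colors, so that equal colors are more than $T$ apart in the graph on moves. A *mode* assigns to each type either one color or the symbol "all". Its *candidates* at $s$ are the moves whose color is allowed for their type. There are boundedly many modes.

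Call a type, and its moves, *rare* at $s$ if it has fewer than $\chi(D+1)k$ moves. A *good mode* for $s$ assigns "all" to the rare types. To each other type it assigns a color containing at least $(D+1)k$ moves of that type. A good mode always exists.

In a good mode, a connected set of nonrare candidates has at most $T$ moves. Otherwise it contains two moves of the same type, and thus the same color, within distance $T$.

Call the union of the candidate components containing rare moves the *core*. Removing the rare moves splits the core into pieces of size at most $T$, each adjacent to a rare move. So the core has at most $\Gamma k$ moves, where $\Gamma=(1+DT)T\chi(D+1)$.

*Step 3: Blocks.* Let $\alpha'\le1/2$ and $\lambda=\alpha'/\Gamma$, so that $\lambda T<1$. There is a bounded $K'\ge T$ such that any set of at most $\Gamma k$ moves can be split into components of size at most $K'$ by deleting at most $\alpha'\lambda k/(4D)$ moves. To see this, apply the cluster version of Definition 1 to the union of their supports, and note that each object belongs to at most $D$ moves.

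For every mode, process its candidates as follows. A connected set $S$ of remaining candidates is *loose* if $|S|\le K'$ and it has at most $\lambda|S|$ remaining neighbors outside it. To *carve* $S$, set it aside as a *block* and discard those neighbors.

Fix a bounded coloring of all connected sets of at most $K'$ moves, so that sets of the same color are at distance at least 3. A *sweep* visits the colors in order, simultaneously carving all loose sets of the current color. Perform $\lceil2K'\ln(\Gamma/\alpha')\rceil$ sweeps and discard whatever remains.

In every mode, different blocks are nonadjacent. The procedure has boundedly many rounds of bounded range, so the blocks near an object depend only on the state in a bounded ball.

We claim that a good mode discards at most $2\alpha'k$ candidates. Outside the core, $\lambda T<1$ implies that only whole components are loose, and all of them are carved in the first sweep. In the core, carving discards at most $\lambda\Gamma k=\alpha'k$ moves.

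Suppose $w>\alpha'k$ core moves remain at the start of a sweep. Some set $X$ of at most $\lambda w/(4D)$ of them separates the rest into components of size at most $K'$. The components that are not loose have total size at most $D|X|/\lambda\le w/4$. As $|X|\le w/4$, at least $w/(2K')$ disjoint components are loose.

Each of these loses a move during the sweep: if it is intact when its color comes up, it is still loose and is carved. Thus $w$ shrinks by a factor of at most $1-1/(2K')$. At most $\alpha'k$ moves remain after the last sweep, which proves the claim.

*Step 4: Moving a packing into the blocks.* Take a good mode and a packing of cost at most $k$. Keep its rare moves that lie in blocks, dropping at most $2\alpha'k$ others.

Replace its nonrare moves one at a time by moves of the same type in blocks. At least $(D+1)k-2\alpha'k\ge Dk$ such moves exist. The fewer than $k$ moves already chosen exclude fewer than $Dk$, so a replacement is always available. The new packing has cost at most $k$, and its nominal effect has changed by at most $2\alpha'\beta$.

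*Step 5: Decoding.* An *option* of a block is the vector of type counts of a nonempty packing inside it. The block's *menu* is its set of options. There is a bounded number $M$ of possible pairs $(\mu,\omega)$ of a menu and one of its options.

The *anchor* of a block is the first object in the supports of its moves. In a given mode, different blocks have different anchors. Let $N_{\theta\mu}(s)$ count the blocks with menu $\mu$ in mode $\theta$. Counting blocks at their anchors shows that $u=(N_{\theta\mu}/k)_{\theta,\mu}$ is a statistic.

Put $h=\max(1,\lfloor\alpha''k\rfloor)$. An *allocation* consists of a mode $\theta$ and nonnegative multiples $n_{\mu\omega}$ of $h$, with total cost at most $k$. It requests that $n_{\mu\omega}$ blocks with menu $\mu$ use option $\omega$. It is *available* at $s$ if $\sum_\omega n_{\mu\omega}\le N_{\theta\mu}(s)$ for every $\mu$. The empty allocation is always available. Since $k/h\le2/\alpha''$, there are boundedly many allocations.

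The decoder chooses the available allocation with nominal effect nearest to $\tau$, breaking ties in a fixed way. It orders the blocks of each menu by anchor and assigns the options to consecutive runs of the requested lengths. Each assigned block uses its first packing with the required option. The result is a packing of cost at most $k$.

For property 2, availability is decided by comparing each $N_{\theta\mu}$ with the multiples of $h$ up to $k$. A block's run is decided by comparing the prefix count at its anchor with the same multiples. Object $v$ needs these comparisons only for nearby anchors, together with the state of a bounded ball, which boundedly many further tests reveal. All totals and prefix counts take $O(n)$ time.

For property 1, apply Steps 1 and 4 to $(\tilde s,\tilde a)$ in a good mode $\theta$. This gives counts with
$$\sum_\omega\tilde n_{\mu\omega}\le\min(N_{\theta\mu}(\tilde s),k)\le N_{\theta\mu}(s)+3\eta k.$$
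The second inequality holds because $\min(x,1)$ is a 3-Lipschitz function of $e^{-x}$. Remove at most $3\eta k$ assignments per menu so that the counts fit at $s$. Then round down to multiples of $h$, removing at most $\alpha''k$ assignments per pair.

Each option has nominal effect of norm at most $K'\beta/k$. We have therefore found an allocation available at $s$ whose nominal effect differs from $\Delta y(\tilde s,\tilde a)$ by at most
$$E=\alpha(b(\rho)+1)+2\alpha'\beta+MK'\beta(3\eta+\alpha'').$$
The decoder's true effect is within $\delta+E+\alpha$ of $\tau$. Choosing the constants in the stated order makes $E+\alpha\le\delta$. □

**Observations, Labels, and Tables.** We now construct, backward in time, statistics $z_t(s)$ of dimension $m_t$ and resolutions $\eta_t>0$. The *observation* at step $t$ is
$$o_t=\big\lfloor\bar z_t(s_t)/\eta_t+\xi_t\big\rfloor,$$
where $\xi_t$ is independent and uniform in $[0,1)^{m_t}$. It lies in a bounded set $O_t$. Random rounding gives two useful facts.

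- States that can yield the same observation have values of $\bar z_t$ within $2\eta_t$.
- If $|F|\le1$, then $\mathbb E_{\xi_t}F(o_t)$ is a $(2m_t/\eta_t)$-Lipschitz function of $\bar z_t(s_t)$.

Fix $\zeta>0$, and start with $z_{H+1}=0$ and $m_{H+1}=\eta_{H+1}=1$. At step $t$, apply Lemma 1 to $z_{t+1}$ with accuracy $\zeta\eta_{t+1}/(2m_{t+1})$, obtaining $y_t$ and a tolerance $\eta'$. Append to $y_t$ a coordinate whose effect is $g_t/(2H)$, by rescaling the local terms of $Q^0_t$ to $[0,1]$. Let $\rho$ be the resulting radius, and put
$$\delta_t=\tfrac16\min\big(\zeta/H,\ \eta'e^{-b(\rho)}\big).$$
Apply Lemma 2 to $y_t$ with accuracy $\delta_t$, obtaining $u_t$, a tolerance $\eta''$, and a decoder $A_t$. Define
$$z_t(s)=(y_t(s,0),u_t(s)),\qquad \eta_t=\min(\delta_t,\eta''/2).$$

The *label* of a feasible action at $s$ is $\Delta y_t(s,a)$ rounded to the nearest multiples of $\delta_t$. Labels lie in a bounded set $T_t$, and NOOP has label 0.

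A *table* $\sigma$ specifies distributions $\sigma_t(\cdot\mid o)$ on $T_t$. The policy $\pi_\sigma$ computes $o_t$, draws $\tau_t$ from the table, and plays $A_t(s_t,\tau_t)$. Given $\xi_t$, boundedly many tests determine $o_t$. By Lemma 2, every $\pi_\sigma$ is therefore a feasible $P(L,C,J)$ network with bounded $L,C,J$ and $O(n)$ evaluation time.

**Lemma 3.** *Suppose $s$ and $\tilde s$ can yield the same observation at step $t$, and a feasible $\tilde a$ has label $\tau$ at $\tilde s$. Let $a$ be either $A_t(s,\tau)$ or a feasible action with label $\tau$ at $s$. Then the gains of $(s,a)$ and $(\tilde s,\tilde a)$ differ by at most $\zeta$. So do their conditional expectations of $F(o_{t+1})$, for every $F$ with $|F|\le1$.*

*Proof.* In either case the two effects differ by at most $3\delta_t$, using Lemma 2 for the decoded action. The gains differ by at most $6H\delta_t\le\zeta$. Since $\bar y_t(s,a)=\bar y_t(s,0)e^{-\Delta y_t(s,a)}$, we also have
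$$|\bar y_t(s,a)-\bar y_t(\tilde s,\tilde a)|\le e^{b(\rho)}(2\eta_t+3\delta_t)\le\eta'.$$
Lemma 1 and the Lipschitz property of random rounding finish the proof. □

*Proof of Theorem 1.* Fix $k$. Call $(o,\tau)$ *realized* at step $t$ if, in some problem with budget $k$, some state can yield $o$ and has a feasible action with label $\tau$. Every possible observation is realized with label 0.

Choose one witness for each realized pair. Its gain and its law of the next observation define a finite MDP, with observations as states and labels as actions. For a table $\sigma$ supported on realized pairs, let $\hat V^\sigma_t$ and $\hat Q^\sigma_t$ be the value functions in this MDP. They have magnitude at most $V_{\max}$.

Run any policy on any problem with budget $k$, and let $\tau_t$ be the label of its action. When the policy is $\pi_\sigma$, let $\tau_t$ instead be the label it draws. In both cases, Lemma 3 compares the current step with its witness. Given the history through $(o_t,\tau_t,a_t)$, the expectation of $g_t+\hat V^\sigma_{t+1}(o_{t+1})$ is within $\zeta(1+V_{\max})$ of $\hat Q^\sigma_t(o_t,\tau_t)$.

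Choose $\zeta=\varepsilon/(8H(1+V_{\max}))$ and sum over $t$. This gives
$$\left|\mathbb E\sum_tg_t-\mathbb E\hat V^\sigma_1(o_1)-\sum_t\mathbb E\big[\hat Q^\sigma_t(o_t,\tau_t)-\hat V^\sigma_t(o_t)\big]\right|\le\frac\varepsilon8. \tag{3}$$

Let $\sigma$ be an optimal deterministic table for the finite MDP. The last sum in (3) is nonpositive for every policy and zero for $\pi_\sigma$. The law of $o_1$ does not depend on the policy. By (1), $\pi_\sigma$ loses at most $\varepsilon k/4$ from every state of every problem with budget $k$. □

**Necessity of the Condition.** The converse allows arbitrary width and weights. It also allows the network to be designed for a single initial state.

**Theorem 2.** *Let $\mathcal F$ have degree at most $d$ and fail to be budget-hyperfinite. There are $c>0$ and $q$ such that for every $\delta>0$ there is a horizon $H$ with the following property. For all $L,J$, some problem over $\mathcal F$ has an initial state from which*

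- *a planner using $O(n)$ time per step earns expected reward $V\ge ck$, and*
- *every $P(L,C,J)$ network, for every $C$, earns at most $\delta V$.*

*Proof. Step 1: An expanding subgraph.* Let $\Gamma\ge1$ and $\alpha\le1$ witness the failure of Definition 1, and put $c=\alpha/(2\Gamma)$. For a value of $K$ to be chosen later, take a layout and a set of at most $\Gamma k$ objects violating the definition.

Repeatedly find a nonempty subset $S$ of at most $K$ objects with at most $c|S|$ edges to the rest of the current set. Set $S$ aside and delete its neighbors in that set. This deletes at most $\alpha k/2$ objects in total.

The final set $U$ has more than $\alpha k/2$ objects, since otherwise deleting it too would satisfy the definition. Every nonempty $S\subseteq U$ with $|S|\le K$ has more than $c|S|$ edges to $U\setminus S$.

Let $W$ be the random-walk matrix on $G[U]$ that crosses each incident edge with probability $1/(2d)$ and otherwise stays put. It is symmetric, with $0\preceq W\preceq I$. If $f$ is supported on at most $K$ objects, integration over the level sets of $f^2$ and Cauchy–Schwarz give
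$$c\|f\|_2^2\le\sum_{vw}|f_v^2-f_w^2|\le\Big(2d\|f\|_2^2\sum_{vw}(f_v-f_w)^2\Big)^{1/2},$$
where the sums run over edges of $G[U]$. Hence $\langle f,Wf\rangle\le\lambda\|f\|_2^2$, with $\lambda=1-c^2/(4d^2)$.

Every principal submatrix of $W$ of order at most $K$ therefore has norm at most $\lambda$. An $r$-step walk stays within distance $r$ of its start, so
$$\langle f,W^rf\rangle\le\lambda^r\|f\|_2^2\qquad\text{if }|\operatorname{supp}f|\le K/b(r). \tag{4}$$

*Step 2: The problem.* Choose $r$ with $\lambda^r\le\delta/(4\Gamma)$, and let $H=r+4$. Fix $Z\subseteq U$ of size $\min(k,|U|)$. Objects outside $U$ are inert. From a fixed initial state, the problem runs as follows.

1. Each $v\in U$ draws an independent uniform sign $x_v$.
2. Each $v\in U$ erases $x_v$ and stores $e_{vw}=x_vx_w$ for its neighbors $w\in U$. Put $e_{vv}=1$.
3. Each $v\in Z$ stores $y_v=1$ under NOOP and $y_v=-1$ otherwise. The other objects store $y_v=0$. Each object also starts a message $m_v=y_v$.
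4. For $r$ steps, each $v\in U$ independently draws $w$ from $W(v,\cdot)$ and replaces its message by $e_{vw}m_w$.
5. The final reward is $\sum_vy_vm_v$.

There are no other rewards, and only the actions on $Z$ at step 3 matter. Since $|Z|\le k$, all choices of these actions are feasible. The number of local states depends only on $d$.

Put $h_v=x_vy_v$. At each update, $x_vm_v$ copies $x_wm_w$. The expected reward given $x$ and $y$ is therefore $\langle h,W^rh\rangle$.

A planner can multiply edge signs along spanning trees to recover $x$, up to one sign per component of $G[U]$. It then makes $h$ constant on the part of $Z$ in each component. Since $W^r$ is positive semidefinite and fixes the constant vector, the planner earns
$$V=\langle1_Z,W^r1_Z\rangle\ge\frac{|Z|^2}{|U|}\ge\frac{|Z|}\Gamma\ge ck.$$

*Step 3: Heads have low sensitivity.* Fix a network and its seed at step 3. For $v\in Z$, the decision $y_v$ is now a sign-valued function of $x$. Write $x^S$ for $x$ with the signs in $S$ flipped. This flip changes only the edge signs on the boundary of $S$ in $G[U]$.

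Call $S_1,\dots,S_M$ *separated* if no ball of radius $L+1$ in $G$ contains boundary edges of two of them. Fix $x$, and let $M$ bits specify which of these flips to apply. Each last-layer unit depends on at most one bit. Each test is therefore a linear threshold function of the bits.

Such a function is monotone or antitone in each bit. Its influences are thus the absolute values of its degree-one Fourier coefficients, and they sum to at most $\sqrt M$ (O'Donnell 2014). Averaging over $x$ and summing over the $J$ tests gives
$$\frac1M\sum_{i=1}^M\Pr[y_v(x)\ne y_v(x^{S_i})]\le\frac J{\sqrt M}. \tag{5}$$

Expand $y_v=\sum_T\hat y_v(T)\prod_{w\in T}x_w$, and draw a set $\mathcal T$ with probabilities $\hat y_v(T)^2$. By Parseval's identity, the $i$th probability in (5) equals the probability that $|\mathcal T\cap S_i|$ is odd. The corresponding random set for $h_v$ is $\mathcal S=\mathcal T\triangle\{v\}$.

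*Step 4: The set $\mathcal S$ is usually small and meets a ball around $v$.* Put $\ell=2L+3$. The nested sets $U\cap B(v,i\ell)$, for $i=1,\dots,M_1$, are separated. If $\mathcal S$ misses $B(v,M_1\ell)$, then $\mathcal T$ meets each of them in exactly $\{v\}$. By (5),
$$\Pr[\mathcal S\cap B(v,M_1\ell)=\varnothing]\le J/\sqrt{M_1}.$$

For size, we adapt the random-partition argument of Peres (2004). Color $U$ with $\chi=b(2L+2)$ colors so that equal colors are more than $2L+2$ apart in $G$. Assign the objects of one class independently and uniformly to $M_2\ge2$ parts. These parts are separated.

If $\mathcal T$ contains $j\ge M_2$ objects of the class, its intersection with a given part is odd with probability $(1-(1-2/M_2)^j)/2>1/3$. By (5), $\mathcal T$ contains that many with probability at most $3J/\sqrt{M_2}$. A union bound over classes gives
$$\Pr[|\mathcal S|>\chi M_2]\le3\chi J/\sqrt{M_2}.$$
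Choose $M_1$ and $M_2$ so that each of these two displayed bounds is at most $\delta/(8\Gamma)$.

*Step 5: The network's reward.* Write $h_v=h'_v+h''_v$, where $h'_v$ keeps the Fourier terms on sets of size at most $\chi M_2$ that meet $B(v,M_1\ell)$. Step 4 gives $\mathbb E\|h''\|_2^2\le\delta|Z|/(4\Gamma)$.

For each set $S$, the vector $v\mapsto\hat h'_v(S)$ has support of size at most $\chi M_2b(M_1\ell)$. Choose
$$K=\chi M_2\,b(M_1\ell)\,b(r),$$
which does not depend on the layout or the network's weights. Applying (4) to each of these vectors and using Parseval's identity gives $\mathbb E\langle h',W^rh'\rangle\le\lambda^r|Z|$. Finally, since $0\preceq W^r\preceq I$,
$$\mathbb E\langle h,W^rh\rangle\le2\lambda^r|Z|+2\,\mathbb E\|h''\|_2^2\le\frac{\delta|Z|}\Gamma\le\delta V.$$
This holds for every seed, and hence on average. □

Taking $\delta=1/2$ forces a loss of at least $ck/2$, which completes the characterization.

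**Corollary 1.** *A bounded-degree family is budget-hyperfinite if and only if, for all $H,q,\varepsilon$, there are $L,C,J$ such that every problem over it has a $P(L,C,J)$ network within $\varepsilon k$ of optimal from every state.*

## Supervised Training of P-DRPs

**Training Data.** Draw a problem with budget $k$ and an initial state from any distribution. The problems may have different sizes and dynamics. Run an expert policy and record its observation and action label at each step. Repeat independently $N$ times. A label records what an action does, rather than which objects it touches, so labels are comparable across problems.

**Fitting the Table.** Cross-entropy on these pairs is minimized by the table $\hat\sigma$ of empirical conditional frequencies. At unseen observations we let it choose label 0.

**Theorem 3.** *Under the assumptions of Theorem 1, there is an $N$ depending only on $\mathcal F,d,H,q,\varepsilon$ such that, for every such distribution and every feasible expert,*
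$$\mathbb E\,V^{\pi_{\hat\sigma}}(s)\ge\mathbb E\,V^{\mathrm{expert}}(s)-\varepsilon k.$$
*The expectation is over the training data and a fresh problem and initial state from the same distribution.*

*Proof.* Let $p_t$ be the expert's law of $(o_t,\tau_t)$, and let $\hat p_t$ be its empirical version. Condition on the data. The table $\hat\sigma$ is supported on realized pairs, so (3) applies with $\sigma=\hat\sigma$.

For $\pi_{\hat\sigma}$, the last sum in (3) is zero. For the expert, its $t$th term is
$$\sum_{o,\tau}\big(p_t(o,\tau)-p_t(o)\hat\sigma_t(\tau\mid o)\big)\hat Q^{\hat\sigma}_t(o,\tau)\le2V_{\max}\|p_t-\hat p_t\|_1,$$
because $\hat p_t(o,\tau)=\hat p_t(o)\hat\sigma_t(\tau\mid o)$. Cauchy–Schwarz gives $\mathbb E\|p_t-\hat p_t\|_1\le\sqrt{|O_t||T_t|/N}$. By (1), the expected loss is at most
$$k\Big(\frac\varepsilon4+2V_{\max}\sum_t\sqrt{|O_t||T_t|/N}\Big),$$
which is at most $\varepsilon k$ for a bounded $N$. □

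The bound does not involve the training loss attained. The network can match the expert's reward while predicting its actions poorly.

**Training Without an Expert.** When the model is available, simulation alone is enough.

**Theorem 4.** *Under the assumptions of Theorem 1, a randomized algorithm takes a problem and an initial state $s$, runs in $O(n)$ time, and returns a $P(L,C,J)$ network $\pi$ satisfying $V^\pi(s)\ge V^*(s)-\varepsilon k$ with probability at least $0.99$.*

*Proof.* All the colorings can be computed greedily in linear time. Each local feature has boundedly many inputs and is computed from nearby colors, transition probabilities, and rewards. Thus all features take $O(n)$ time to construct.

There are boundedly many deterministic tables. Simulate each one and record its total gain, which lies in $[-V_{\max},V_{\max}]$. By Hoeffding's inequality, boundedly many simulations estimate all expected total gains to within $\varepsilon/4$ with probability $0.99$. Each simulation takes $O(n)$ time.

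The proof of Theorem 1 gives a table that loses at most $\varepsilon k/4$. By (1), the empirically best table loses at most $3\varepsilon k/4$. □

## Consequences for Problem Families

**Single Actions.** If the budgets are bounded by $k_0$, Definition 1 holds with $K=\lceil\Gamma k_0\rceil$ and no deletions. Theorems 1, 3, and 4 therefore apply to every bounded-degree graph. After rescaling rewards, this covers fixed-horizon, single-action versions of Game of Life, Wildfire, and Sysadmin on bounded-degree networks.

**Planar Graphs and Grids.** Recursive separators verify Definition 1, for arbitrary budgets, on planar graphs (Lipton and Tarjan 1980) and graphs excluding a fixed minor (Alon, Seymour, and Thomas 1990). On fixed-dimensional grids with bounded interaction range, it follows by deleting the objects near the walls of a randomly shifted coarse grid.

**Random Regular Graphs.** Fix $d\ge3$. With probability tending to one, a random $d$-regular graph is an expander. Also, for each $\alpha>0$, all its sets of sufficiently small linear size span at most $1+\alpha$ edges per vertex (Hoory, Linial, and Wigderson 2006). A sequence of graphs with these properties is budget-hyperfinite exactly when $k=o(n)$.

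Indeed, suppose $k=o(n)$. For large $n$, each component of a set of size $\Gamma k$ either has fewer than $1/\alpha$ vertices or becomes a forest after deleting at most a $2\alpha$ fraction of them. Forests are planar. Conversely, if $k=\Omega(n)$ along a subsequence, expansion makes the whole vertex set violate Definition 1.

On expanders with $k=\Omega(n)$, the proof of Theorem 2 works with $U$ equal to the whole vertex set and $K$ as large as $n/2$. For fixed $J$ and $\delta$, it needs only $K=e^{O(L)}$. Near-optimal networks with bounded heads therefore require depth $\Omega(\log n)$ on some fixed-horizon problems on these layouts.

**Long Horizons.** Call a problem *$\gamma$-contracting* if its local functions do not depend on time and
$$\sum_v\operatorname{TV}\big(P_v(\cdot\mid s,a),P_v(\cdot\mid\tilde s,a)\big)\le\gamma$$
whenever $a$ is feasible and $s,\tilde s$ differ at one object. Here $P_v$ is the law of $s'_v$. This condition does not limit the strength of the actions.

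**Corollary 2.** *Let $\mathcal F$ be budget-hyperfinite of degree at most $d$, and fix $q$, $\gamma<1$, and $\varepsilon>0$. There are constants $L,C,J$ such that every $\gamma$-contracting problem over $\mathcal F$ has a $P(L,C,J)$ network, periodic in time with bounded period, whose long-run average reward is within $\varepsilon k$ of optimal.*

*Proof.* Put $\Lambda=2(d+1)/(1-\gamma)$, and couple transitions optimally in each coordinate. Under equal actions, expected Hamming distance contracts by $\gamma$. Different feasible actions add at most $2k(d+1)$. Any two policies started from the same state therefore stay within expected distance $\Lambda k$.

The optimal $H$-step value is $\Lambda$-Lipschitz in Hamming distance. To see this, start at one state and copy the optimal actions of a coupled simulation started at the other. Each disagreement changes the current reward by at most $2(d+1)$, and the expected number of disagreements decays geometrically.

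Now restart the network of Theorem 1, with accuracy parameter 1, every $H$ steps. In each period, any competing policy gains at most $\Lambda^2k$ in expectation from its starting state and at most $k$ from better decisions. Choose $H\ge(\Lambda^2+1)/\varepsilon$. □
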